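# First Order-Rewritability and Containment in Horn Description Logics without Unique Names

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what happens to FO-rewritability and containment of ontology-mediated queries in Horn-$\mathcal{SHIF}$ when, as in OWL, different names may denote the same object. With unique names the two problems have the same complexity. Without them, FO-rewritability of conjunctive queries remains 2ExpTime-complete, whereas containment over the data consistent with both ontologies becomes undecidable, already for atomic queries and $\mathcal{ELIF}_\bot$. Containment of conjunctive queries is decidable if consistency with the second ontology implies consistency with the first. For atomic queries it is 2ExpTime-complete under this condition, and also when the two sets of functional roles are comparable by inclusion. As in earlier work, functional roles have no subroles and queries use no roles that have transitive subroles.

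## 1 Introduction

An ontology-mediated query (OMQ) $(\mathcal T,\Sigma,q)$ evaluates a query $q$ over data in the signature $\Sigma$, using the background knowledge in a TBox $\mathcal T$. *FO-rewritability* asks whether an OMQ can be replaced with an SQL query. *Containment* asks whether all answers to one OMQ are answers to another, for instance after the ontology has been revised. Bienvenu, Hansen, Lutz and Wolter [2016] showed that in Horn-$\mathcal{SHIF}$ the two problems have the same complexity: ExpTime for atomic queries (AQs), coNExpTime for rooted conjunctive queries, and 2ExpTime for all conjunctive queries (CQs).

Their semantics makes the *unique name assumption* (UNA). OWL does not, and functional roles are a common way to infer that two records describe one object. The assumption matters for their method. Data that violate functionality are discarded as inconsistent, and the remaining data can be unraveled into trees and read by automata. Without the UNA, the TBox identifies names instead, and one identification triggers further ones. Two TBoxes may then see two different quotients of the same data.

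We show that dropping the UNA separates the two problems. An OMQ is FO-rewritable without the UNA if and only if it is FO-rewritable with the UNA and no answer is created by consistently identifying two individuals in the range of the same functional role. This condition can be tested without an increase in complexity.

Containment, taken as usual over the data consistent with both TBoxes, becomes undecidable even for AQs. Our reduction uses a first TBox that excludes some data admitted by the second, and sets of functional roles that are incomparable. Both features are necessary: if either is absent, containment of AQs is decidable and 2ExpTime-complete, one exponential above the UNA case. If the first feature is absent, we prove decidability for all CQs.

**Related work.** Artale et al. [2009] showed that without the UNA, functionality makes DL-Lite PTime-hard in data complexity. They reduce to the UNA case by identifying names, and we use the same reduction. Lutz et al. [2022] observe an effect of the UNA on data of bounded treewidth. Both papers concern query evaluation. In the non-Horn logic $\mathcal{ALCF}$, containment and FO-rewritability are both undecidable [Bienvenu et al., 2012; 2014]. We know of no study of these decision problems for Horn logics with functional roles in the absence of the UNA.

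Identifying names is a one-sided form of the graph folding of Stallings [1983]. Our Lemma 14 follows the idea of Nielsen transformations for quadratic word equations [Robson and Diekert, 1999].

## 2 Preliminaries and Basic Observations

We follow the notation of Bienvenu et al. [2016]. A *role* is a role name or its inverse. An $\mathcal{ELIHF}_\bot$ TBox in *normal form* consists of role inclusions, assertions $\mathsf{func}(s)$, and concept inclusions (CIs)
$$\top\sqsubseteq P,\quad P\sqsubseteq\bot,\quad P_1\sqcap P_2\sqsubseteq P,\quad P\sqsubseteq\exists s.P',\quad \exists s.P'\sqsubseteq P .$$
We keep their two standing assumptions. Functional roles and their inverses do not occur on the right of role inclusions, and roles in queries have no transitive subroles. Their Proposition 3 puts Horn-$\mathcal{SHIF}$ TBoxes into normal form. It leaves functionality assertions and the domains of models unchanged, so it does not depend on the UNA.

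ABoxes are finite and non-empty. If $s(a,b)\in\mathcal A$ for a role $s$, then $b$ is an *$s$-neighbor* of $a$ and an *$s$-target*. For a word $w=s_1\cdots s_n$ of roles, $\exists w.C$ abbreviates $\exists s_1.\cdots\exists s_n.C$. A CQ is *rooted* if it is connected and has an answer variable.

**Unless stated otherwise, we do not make the UNA.** Thus $\mathcal A$ is *consistent* with $\mathcal T$ if there is a homomorphism $h$ from $\mathcal A$ to a model $\mathcal I$ of $\mathcal T$. For $Q=(\mathcal T,\Sigma,q)$, we write $\mathcal A\models Q(\mathbf a)$ if $\mathcal I\models q(h(\mathbf a))$ for all such $h$ and $\mathcal I$. Under the UNA, $h$ has to be injective.

**Definition 1.** $Q$ is *FO-rewritable* if some first-order formula returns exactly the answers to $Q$ on every $\Sigma$-ABox consistent with $\mathcal T$. For $Q_i=(\mathcal T_i,\Sigma,q_i)$, a *witness* is a pair $\mathcal A,\mathbf a$ such that $\mathcal A$ is a $\Sigma$-ABox consistent with $\mathcal T_1$ and with $\mathcal T_2$, $\mathcal A\models Q_1(\mathbf a)$, and $\mathcal A\not\models Q_2(\mathbf a)$. We write $Q_1\subseteq Q_2$ if there is no witness.

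**Example 2.** (1) Let $\mathcal T=\{\mathsf{func}(\mathit{mother})\}$ and $\Sigma=\{\mathit{mother},\mathit{Doctor}\}$. Under the UNA, $\mathit{Doctor}(x)$ is its own rewriting. Without it, $\mathit{Doctor}$ propagates along arbitrarily long chains of mothers with a common child, and there is no rewriting.

(2) Let $\mathcal T=\{\mathsf{func}(\mathit{ssn}),\ \exists\mathit{ssn}.\top\sqcap\exists\mathit{ssn}^-.\top\sqsubseteq\bot\}$ and $\Sigma=\{\mathit{ssn}\}$. Then $\exists y\,\mathit{ssn}(x,y)$ is its own rewriting in both semantics.

Without the UNA, every homomorphism $\mathcal A\to\mathcal B$ preserves answers, and consistency of $\mathcal B$ implies consistency of $\mathcal A$. We use this throughout.

For a set $F$ of roles, let $\sim_F$ be the least equivalence relation on $\mathsf{Ind}(\mathcal A)$ such that
$$a\sim_F a',\quad f(a,b),\,f(a',b')\in\mathcal A,\quad f\in F\qquad\text{imply}\qquad b\sim_F b'. \tag{F}$$
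Equivalently, $a\sim_F b$ iff some walk from $a$ to $b$ has a word that reduces to $\varepsilon$ by deleting factors $f^-f$ with $f\in F$. We write $\mathcal A/F$ for the quotient and $[a]$ for the class of $a$. An ABox is *$F$-folded* if no individual has two $f$-neighbors for any $f\in F$.

Let $\mathcal T^\circ$ be obtained from $\mathcal T$ by deleting all functionality assertions and adding $\exists s^-.P\sqsubseteq P'$ for each $P\sqsubseteq\exists s.P'$ with $s$ functional.

**Lemma 3.** *Let $F$ be the set of $\Sigma$-roles declared functional in $\mathcal T$, and let $\mathcal A$ be a $\Sigma$-ABox.*

1. *For every $G\subseteq F$, $\mathcal A$ and $\mathcal A/G$ agree on consistency with $\mathcal T$, and $\mathcal A\models Q(\mathbf a)$ iff $\mathcal A/G\models Q([\mathbf a])$.*
2. *If $\mathcal A$ is $F$-folded, then consistency and answers are the same for $\mathcal T$ with the UNA, for $\mathcal T$ without it, and for $\mathcal T^\circ$.*

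Concept assertions are *derived* by two rules, where $P$ may be $\bot$:

- From $P_1(a),\dots,P_k(a)$ with $k\ge0$, infer $P(a)$ if $\mathcal T^\circ\models P_1\sqcap\dots\sqcap P_k\sqsubseteq P$.
- From $s(a,b)$ and $P'(b)$, infer $P(a)$ if $\exists r.P'\sqsubseteq P\in\mathcal T^\circ$ and $\mathcal T^\circ\models s\sqsubseteq r$.

It is standard that an ABox is inconsistent with $\mathcal T^\circ$ iff $\bot$ is derivable. Otherwise the entailed concept assertions are exactly the derivable ones.

**Theorem 4** [Bienvenu et al., 2016, Theorems 5–7; 2013]. *Under the UNA, FO-rewritability and containment in Horn-$\mathcal{SHIF}$ are in ExpTime for AQs, in coNExpTime for rooted CQs, and in 2ExpTime for CQs. Matching lower bounds hold in $\mathcal{ELI}$. FO-rewritable OMQs have computable UCQ-rewritings.*

We do not use their refinement to ditree-shaped ABoxes for $\mathcal{ELHF}_\bot$ (last sentence of their Theorem 9), which fails with functional roles. Under $\{\mathsf{func}(r),A\sqsubseteq\exists r.A\}$, the AQ $A(x)$ expresses reachability from $A$. Yet in a pseudo ditree ABox, its answers in the core depend only on the core.

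## 3 Main Results

**Theorem 5.** *Without the UNA, FO-rewritability in Horn-$\mathcal{SHIF}$ is ExpTime-complete for AQs, coNExpTime-complete for rooted CQs, and 2ExpTime-complete for CQs. FO-rewritable OMQs have computable UCQ-rewritings, possibly with equalities between answer variables.*

For containment, let $F_i$ be the set of $\Sigma$-roles declared functional in $\mathcal T_i$. If $F_1=F_2$, then by Lemma 3 the UNA makes no difference. A small discrepancy changes this.

**Theorem 6.** *Without the UNA, containment in $(\mathcal{ELIF}_\bot,\mathrm{AQ})$ is undecidable, even if $|F_1\setminus F_2|=|F_2\setminus F_1|=1$.*

Consider the following conditions on the input.

- **(a)** Every $\Sigma$-ABox consistent with $\mathcal T_2$ is consistent with $\mathcal T_1$.
- **(b)** $F_2\subseteq F_1$.
- **(c)** $F_1\subseteq F_2$.

Condition (a) holds whenever $\mathcal T_1$ is an $\mathcal{ELIHF}$ TBox, that is, does not use $\bot$.

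**Theorem 7.** *Without the UNA, containment in $(\text{Horn-}\mathcal{SHIF},\mathrm{CQ})$ is decidable for inputs that satisfy (a).*

One can also define containment over *all* ABoxes, where an inconsistent ABox returns every tuple. Theorem 7 makes this variant decidable without any of (a)–(c). Replace $\bot$ in $\mathcal T_1$ with a fresh concept name $\mathit{Bot}$ and add $\top\sqsubseteq\mathit{Top}$. Then test both $q_1$ and $\exists y\,\mathit{Bot}(y)\wedge\bigwedge_i\mathit{Top}(x_i)$ for containment in $Q_2$. The undecidability in Theorem 6 therefore comes from the restriction to consistent data.

**Theorem 8.** *Without the UNA, containment in $(\text{Horn-}\mathcal{SHIF},\mathrm{AQ})$ is 2ExpTime-complete under each of (a), (b) and (c). In particular, containment in $(\mathcal{ELIF},\mathrm{AQ})$ is 2ExpTime-complete.*

## 4 Semantic Characterization

Fix $Q=(\mathcal T,\Sigma,q)$, and let $F$ be as in Lemma 3. An *$f$-merge* identifies two $f$-targets of an ABox $\mathcal A$. It *creates an answer* if the resulting ABox is consistent and, for some $\mathbf a$ with $\mathcal A\not\models Q(\mathbf a)$, has the image of $\mathbf a$ as an answer. We call $Q$ *merge-invariant* if no $f$-merge with $f\in F$ creates an answer on any $\Sigma$-ABox.

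**Theorem 9.** *$Q$ is FO-rewritable without the UNA iff it is FO-rewritable with the UNA and merge-invariant.*

A merge can start a long cascade of identifications, which makes merge-invariance awkward to test. We therefore isolate merges that start none. Take fresh concept names $M_g$ for $g\in F$, called *markers*, and put
$$\mathcal T'=\mathcal T\cup\{M_g\sqsubseteq\exists g^-.\top\mid g\in F\},\qquad Q'=(\mathcal T',\Sigma\cup\{M_g\mid g\in F\},q).$$
A *clean $f$-merge* applies to an $F$-folded ABox. It identifies two individuals that both carry $M_f$ and that, for each $g\in F$, do not both have a $g$-neighbor.

**Lemma 10.** *For each $f\in F$, one can construct in polynomial time OMQs $Q_f^{=}$ and $Q_f^{\neq}$ in $\mathcal{ELIHF}_\bot$, with atomic (rooted) queries if $q$ is atomic (rooted), such that:*

1. *if $Q$ is merge-invariant, then $Q_f^{=}\subseteq Q_f^{\neq}$ under the UNA;*
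2. *if $Q_f^{=}\subseteq Q_f^{\neq}$ under the UNA, then no clean $f$-merge creates an answer to $Q'$.*

The proof of the "if" direction of Theorem 9 uses only clean merges. Hence $Q$ is FO-rewritable iff, under the UNA, it is FO-rewritable and $Q_f^{=}\subseteq Q_f^{\neq}$ for all $f\in F$. Theorem 4 now gives the upper bounds of Theorem 5. The lower bounds carry over because the UNA is irrelevant in $\mathcal{ELI}$.

## 5 Plans and Automata

Under (a) or (b), if $\mathcal A,\mathbf a$ is a witness, then so is $\mathcal A/F_2,[\mathbf a]$. We may thus assume that witnesses are $F_2$-folded. It remains to evaluate $Q_1$ in $\mathcal A/F_1$. A tree automaton reading $\mathcal A$ cannot do this, since $\sim_{F_1}$ compares words on different branches.

Our automata instead read a description of the quotient, together with instructions for unfolding it. Each node of the description stands for one *original* individual and any number of *copies*. A copy is reached by a path whose first role is not in $F_2$. Such a path can be added as often as needed without violating $F_2$.

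Let $\mathcal M$ be an interpretation. We write $(t_0,s_0)\to_s t$ if $(t_0,t)\in s^{\mathcal M}$ and we do not have $s=s_0^-\in F_2$. A *base* is a finite $F_2$-folded graph whose edges are role assertions over $\Sigma$.

**Definition 11.** A *plan* over $\mathcal M$ with base $\Gamma$ consists of

- a $\Sigma$-ABox $\mathcal B$ obtained by attaching disjoint tree-shaped ABoxes to the nodes of $\Gamma$,
- a map $\tau:\mathsf{Ind}(\mathcal B)\to\Delta^{\mathcal M}$, and
- a classification of the nodes outside $\Gamma$ as *direct* or *indirect*.

Facts about a plan are generated by the following rules.

- **(R1)** Base nodes are *born*, and so are direct children of born nodes.
- **(R2)** If $x,y$ are born, $s(x,y)\in\mathcal B$, $s\in F_1\setminus F_2$, and $(\tau(x),t)\in s^{\mathcal M}$, then $\mathsf{copy}(y,t,s)$.
- **(R3)** If $\mathsf{copy}(x,t_0,s_0)$, $y$ is born, $s(x,y)\in\mathcal B$, $s\in F_1$, and $(t_0,s_0)\to_s t$, then $\mathsf{copy}(y,t,s)$.
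- **(R4)** If $\mathsf{copy}(x,t_0,s_0)$, $y$ is an indirect child of $x$ with $s(x,y)\in\mathcal B$, and $(t_0,s_0)\to_s\tau(y)$, then $y$ is born.

Let $R(x)$ consist of $\tau(x)$ and all $t$ with $\mathsf{copy}(x,t,s)$ for some $s$. We require:

- **(P1)** $\tau$ preserves base edges and edges to direct children.
- **(P2)** For $s\in F_2$, no node has two $s$-neighbors among its neighbors in $\Gamma$, its parent, and its direct children.
- **(P3)** All nodes are born, and $R(x)\cap P^{\mathcal M}\ne\emptyset$ for each $P(x)\in\mathcal B$.

Composing $\tau$ with a homomorphism $\mathcal M\to\mathcal M'$ gives a plan over $\mathcal M'$.

**Lemma 12.** *For every plan $\mathcal B$ over $\mathcal M$ with base $\Gamma$, there is an $F_2$-folded $\Sigma$-ABox $\mathcal A$, consisting of $\Gamma$ with trees attached, such that $\tau|_\Gamma$ extends to a homomorphism $\mathcal A\to\mathcal M$ and $\mathcal A/F_1\cong\mathcal B/F_1$ by an isomorphism that respects the base nodes.*

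**Lemma 13.** *Let $\mathcal A$ be an $F_2$-folded $\Sigma$-ABox, $\Gamma$ a base, and $\gamma:\Gamma\to\mathcal A$ a homomorphism. There is a plan $\mathcal B$ over $\mathcal A$ with base $\Gamma$ and $\tau|_\Gamma=\gamma$ such that:*

1. *$\mathcal B$ maps homomorphically to $\mathcal A/F_1$, and $\mathcal B$ is $F_1$-folded if $\Gamma$ is;*
2. *for $x\in\Gamma$, whatever $\mathcal T_1^\circ$ derives at $[\gamma(x)]$ in $\mathcal A/F_1$, it derives at $x$ in $\mathcal B$.*

For AQs, the base is a single node and $\mathcal M$ is the graph of types of $\mathcal T_2^\circ$. Plans are then recognized by a two-way alternating tree automaton with exponentially many states. Under (c), a simpler automaton works.

For CQs, the base has to supply the cycles of $q_1$. It has boundedly many branching points, but the paths between them can be arbitrarily long and have to fold in the right way. The next lemma deals with this.

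**Lemma 14.** *The following problem is decidable. The input is a finite set $F$ of roles, a finite directed multigraph with a regular language $L_e$ of role words for each edge $e$, and a set of pairs of vertices. The question is whether each edge $e$ can be replaced with a path spelling a word in $L_e$ such that all given pairs are in $\sim_F$.*

Appendix C derives Theorem 7 and the upper bounds of Theorem 8.

## 6 Undecidability and Lower Bounds

The first TBox inspects only $\mathcal A/F_1$. What it finds there may be scattered over $\mathcal A$ and thus invisible to the second TBox. However, the path that causes an identification must be present in $\mathcal A$ itself. We store configurations in the role names along such paths.

**Undecidability.** A *normal system* over an alphabet $\Delta$ is a finite set of rules $\alpha_jw\Rightarrow w\beta_j$, where $w$ ranges over $\Delta^*$. Given such a system and words $u,v$, it is undecidable whether $u\Rightarrow^*v$ [Post, 1943].

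Let $\Delta'=\Delta\cup\{\#_0,\#_1\}$, and let $p$ range over $\{0,1\}$. The signature $\Sigma$ consists of the role names in $\Delta'\cup\{f,g\}$ and concept names $R_{j,p}$. Let $G$ contain the roles in $\Delta'$ and their inverses. Put $F_1=G\cup\{f\}$, $F_2=G\cup\{g\}$, and $E_p=\exists\#_p.\exists f^-.\top$.

Besides functionality of $F_1$, the TBox $\mathcal T_1$ contains, for distinct $\sigma,\sigma'\in\Delta'$ and all $s\in F_1$,
$$\begin{gathered}\exists\sigma.\top\sqcap\exists\sigma'.\top\sqsubseteq\bot,\qquad \exists\sigma^-.\top\sqcap\exists\sigma'^-.\top\sqsubseteq\bot,\\ \exists f^-.\top\sqcap\exists\sigma.\top\sqsubseteq\bot,\qquad \exists g.\top\sqcap\exists s^-.\top\sqsubseteq\bot,\end{gathered}\tag{1}$$
and, for $\sigma\in\Delta$,
$$\begin{gathered}E_p\sqsubseteq C_p,\qquad\exists\sigma.C_p\sqsubseteq C_p,\qquad\exists v.E_p\sqsubseteq K_p,\qquad K_0\sqcap\exists u.E_0\sqsubseteq\mathit{Goal},\\ \exists\alpha_j.\big(C_p\sqcap\exists g^-.(R_{j,p}\sqcap\exists g.K_{1-p})\big)\sqsubseteq K_p .\end{gathered}\tag{2}$$
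Besides functionality of $F_2$, the TBox $\mathcal T_2$ contains, for distinct $\sigma,\sigma'\in\Delta$,
$$\begin{gathered}\exists\sigma.\top\sqcap\exists\sigma'.\top\sqsubseteq\bot,\qquad\exists\#_p.\top\sqsubseteq N_p,\\ \exists\sigma.N_p\sqsubseteq N_p,\qquad\exists\#_p.\top\sqcap\exists\sigma.N_p\sqsubseteq\bot,\end{gathered}\tag{3}$$
$$\begin{gathered}\exists g^-.R_{j,p}\sqsubseteq S_{j,p},\qquad\exists\sigma^-.S_{j,p}\sqsubseteq S_{j,p},\\ S_{j,p}\sqcap\exists\#_p.\top\sqsubseteq\exists\beta_j.\exists\#_{1-p}.\top .\end{gathered}\tag{4}$$
In this section, $Q_i=(\mathcal T_i,\Sigma,\mathit{Goal}(x))$. Theorem 6 follows from the next lemma.

**Lemma 15.** *$Q_1\not\subseteq Q_2$ iff $u\Rightarrow^*v$.*

**Lower bounds.** A *delay machine* has existential and universal states, an initial state $z_0$, an alphabet $\Delta$, and a delay $N=2^n$ with $n$ given in unary. For each state $z$ and $\sigma\in\Delta\cup\{\square\}$, it has a set $\delta(z,\sigma)$ of pairs of a state and a letter.

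Let $\mathsf{rd}(w)$ be the $N$-th last letter of $w\in\Delta^*$, or $\square$ if $|w|<N$. The successors of a configuration $(z,w)$ are the $(z',w\sigma')$ with $(z',\sigma')\in\delta(z,\mathsf{rd}(w))$. Acceptance is defined inductively, as usual for alternation.

The last $N$ letters form a circular tape, on which one step of an alternating Turing machine can be simulated per sweep. The input is built into the states. It is therefore 2ExpTime-hard to decide whether $(z_0,\varepsilon)$ is accepting [Chandra et al., 1981].

Let $\mathit{Root}=\exists f^-.\top$. The TBox $\mathcal T_{\mathrm{run}}$ consists of $\mathit{Root}\sqcap K_{z_0}\sqsubseteq\mathit{Goal}$ and
$$\begin{aligned}D_\sigma\sqcap\exists\sigma'.K_{z'}&\sqsubseteq K_z&&\text{for existential }z\text{ and }(z',\sigma')\in\delta(z,\sigma),\\ D_\sigma\sqcap\mathop{\sqcap}_{(z',\sigma')\in\delta(z,\sigma)}\exists\sigma'.K_{z'}&\sqsubseteq K_z&&\text{for universal }z.\end{aligned}$$
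It simulates the machine provided that $D_\sigma$ holds at the node reached by $w$ exactly if $\mathsf{rd}(w)=\sigma$. We verify each such claim on a private copy of the path to the node, which has its own binary counter. Folding aligns the copies.

**Lemma 16.** *Acceptance of delay machines reduces in polynomial time to non-containment of AQs*

1. *for $\mathcal{ELIF}$ TBoxes with $F_1=F_2\cup\{f\}$, and*
2. *for $\mathcal{ELIF}_\bot$ TBoxes with $F_1=\emptyset$.*

Point 1 gives the lower bound of Theorem 8 under (a) and (b). Point 2 gives it under (c).

## 7 Conclusion

In Horn-$\mathcal{SHIF}$, the UNA does not affect the complexity of deciding FO-rewritability, but it is essential for the decidability of containment.

We have not determined the complexity of the problem in Theorem 7. We also leave open containment of CQs under (b) or (c) alone, and the case of functional roles with subroles.

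## References

- A. Artale, D. Calvanese, R. Kontchakov, M. Zakharyaschev. The DL-Lite family and relations. *JAIR* 36, 2009.
- M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39, 2014.
- M. Bienvenu, P. Hansen, C. Lutz, F. Wolter. First order-rewritability and containment of conjunctive queries in Horn description logics. *IJCAI*, 2016. arXiv:2011.09836.
- M. Bienvenu, C. Lutz, F. Wolter. Query containment in description logics reconsidered. *KR*, 2012.
- M. Bienvenu, C. Lutz, F. Wolter. First-order rewritability of atomic queries in Horn description logics. *IJCAI*, 2013.
- R. Book, F. Otto. *String-Rewriting Systems*. Springer, 1993.
- A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
- L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.
- C. Lutz. The complexity of conjunctive query answering in expressive description logics. *IJCAR*, 2008.
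- C. Lutz, L. Sabellek, L. Schulze. Ontology-mediated querying on databases of bounded cliquewidth. *KR*, 2022.
- E. Post. Formal reductions of the general combinatorial decision problem. *Amer. J. Math.* 65, 1943.
- J. Robson, V. Diekert. On quadratic word equations. *STACS*, 1999.
- J. Stallings. Topology of finite graphs. *Invent. Math.* 71, 1983.
- J. Thatcher, J. Wright. Generalized finite automata theory with an application to a decision problem of second-order logic. *Math. Systems Theory* 2, 1968.
- M. Vardi. Reasoning about the past with two-way automata. *ICALP*, 1998.

# Appendix

## A Proofs for Section 2

**Proof of Lemma 3.** Every homomorphism to a model of $\mathcal T$ factors through $\mathcal A/G$, which gives Point 1.

For Point 2, note that $\mathcal T\models\mathcal T^\circ$. Let $h$ map an $F$-folded $\mathcal A$ to a model $\mathcal I$ of $\mathcal T^\circ$. It suffices to extend $\mathcal A$ to a model of $\mathcal T$ while extending $h$ to a homomorphism into $\mathcal I$. For each element $d$, old or new, and each role $s$, do the following.

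- If $s$ is not functional, give $d$ a fresh $s$-neighbor for each $s$-neighbor of $h(d)$.
- If $s$ is functional, do so for one $s$-neighbor of $h(d)$, if there is one and $d$ has none yet.

Pull back the concept names along $h$ and close under the role inclusions. The closure adds no edge of a functional role, so functionality holds. A CI $P\sqsubseteq\exists s.P'$ with $s$ functional holds because $\mathcal I$ satisfies $\exists s^-.P\sqsubseteq P'$. All other CIs hold by construction. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 10

Add role names $m_1,m_2$ to the ABox signature of $Q'$. Individuals $a,a'$ form a *pair* if $m_1(a,u)$ and $m_2(a',u)$ for some $u$. Let $\mathcal L$ consist of $\exists m_i.\top\sqsubseteq M_f$ and $\exists m_i^-.\top\sqsubseteq M_f$ for $i=1,2$. The OMQ $Q_f^{\ne}$ has TBox $\mathcal T'\cup\mathcal L$ and query $q$.

Let $\widehat{\mathcal T}$ be $(\mathcal T')^\circ$ with each role name $r$ replaced by a fresh $\hat r$. The TBox of $Q_f^{=}$ consists of $\widehat{\mathcal T}\cup\mathcal L$, the inclusions $r\sqsubseteq\hat r$ for $r\in\Sigma$, and:

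1. functionality of $F\cup\{m_1,m_1^-,m_2,m_2^-\}$, the CI $\exists m_1.\top\sqcap\exists m_2.\top\sqsubseteq\bot$, and $\exists m_1^-.\exists g.\top\sqcap\exists m_2^-.\exists g.\top\sqsubseteq\bot$ for $g\in F$;
2. $m_1\sqsubseteq m$, $m_2\sqsubseteq m$, $\top\sqsubseteq\exists m.\top$, and $\exists m.\exists m^-.P\sqsubseteq P$ for each concept name $P$ of $Q'$.

Its query is $q$ with each atom $r(x,y)$ replaced by a path from $x$ to $y$ spelling $m\,m^-\,\hat r\,m\,m^-$. The use of such a composition as a reflexive relation is from Lutz [2008].

For an ABox $\mathcal C$, let $\mathcal C^0$ be obtained by replacing each $m_i(a,u)$ with $M_f(a),M_f(u)$. Let $\mathcal C^1$ be $\mathcal C^0$ with all pairs identified. Clearly, $Q_f^{\ne}$ evaluates $Q'$ on $\mathcal C^0$.

The roles in group 1 hold only where they are asserted, so these axioms just constrain $\mathcal C$. Under the UNA, they ensure that the pairs are disjoint and that $\mathcal C^0$ and $\mathcal C^1$ are $F$-folded.

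Assume that $\mathcal C$ satisfies them. Let $\mathcal I$ be the canonical model of $\mathcal C$ and the remaining axioms, with $\bot$ treated as a concept name. In $\mathcal I$, the relation $m\circ m^-$ is the equivalence generated by the pairs, and equivalent elements satisfy the same concept names. The quotient of $\mathcal I$ is thus a model of $\widehat{\mathcal T}$ and of the renamed $\mathcal C^1$.

By induction on the construction of $\mathcal I$, this quotient, restricted to the concept names and the roles $\hat r$, maps homomorphically to every such model. Fresh $m$-successors can be sent anywhere. By Lemma 3, $\mathcal C$ is therefore consistent with the TBox of $Q_f^{=}$ iff $\mathcal C^1$ is consistent with $\mathcal T'$, and $Q_f^{=}$ evaluates $Q'$ on $\mathcal C^1$.

For Point 1, replacing $M_g(a)$ with $g(b,a)$ for a fresh $b$ changes neither consistency nor the answers among the old individuals. So if $Q$ is merge-invariant and $\mathcal C^1$ is consistent, the pairs can be separated one at a time without losing an answer.

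For Point 2, let a clean merge of $a,a'$ in $\mathcal A$ create an answer. Then $\mathcal C=\mathcal A\cup\{m_1(a,u),m_2(a',u)\}$ with $u$ fresh refutes the containment. The extra assertion $M_f(u)$ in $\mathcal C^0$ is harmless, since $u$ can be mapped to $a$. ∎

### B.2 Proof of Theorem 9

"Only if". By Lemma 3, a rewriting $\varphi$ is also a rewriting under the UNA. Assume that an $f$-merge of $a,a'$ in $\mathcal A$, with result $\mathcal A'$, creates the answer $\mathbf a$.

Let $\mathcal C$ extend $\mathcal A$ with two zigzags
$$f(y_i,x_{i-1}),\ f(y_i,x_i),\qquad f(y'_i,x'_{i-1}),\ f(y'_i,x'_i)\qquad(1\le i\le2n),$$
where $x_0=a$, $x_{2n}=a'$, and all other individuals are fresh. Since $\mathcal C\to\mathcal A'$, the ABox $\mathcal C$ is consistent. Since $a\sim_Fa'$ in $\mathcal C$, we have $\mathcal C\models Q(\mathbf a)$.

Obtain $\mathcal C'$ by replacing $f(y_n,x_n),f(y_n',x_n')$ with $f(y_n,x_n'),f(y_n',x_n)$. Both zigzags now have a loose end. As $a$ and $a'$ are $f$-targets in $\mathcal A$, the ABox $\mathcal C'$ retracts onto $\mathcal A$. So it is consistent and $\mathcal C'\not\models Q(\mathbf a)$.

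For every radius $d$ and all large $n$, each tuple $\mathbf ac$ has isomorphic $d$-neighborhoods in $\mathcal C$ and $\mathcal C'$. By Hanf locality [Libkin, 2004], $\varphi(\mathbf a)$ has the same value in both for large $n$, a contradiction.

"If". By Lemma 10, no clean merge creates an answer to $Q'$. This is all that we use of merge-invariance.

The UCQ-rewriting from Theorem 4 gives a bound $k$ such that every answer on a consistent $F$-folded ABox is already an answer on a subset of at most $k$ assertions. Let $\varphi$ be the union of all pairs $\mathcal D,\mathbf d$, read as CQs, such that $\mathcal D$ is consistent and $F$-folded, $|\mathcal D|\le k$, and $\mathcal D\models Q(\mathbf d)$. It is sound because homomorphisms preserve answers.

For completeness, let $\mathcal A$ be consistent and $\mathcal A\models Q(\mathbf a)$. Let $\mathcal D$ contain

- exactly one preimage in $\mathcal A$ of each assertion of $\mathcal A/F$, and
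- $M_g(b)$ for each $g\in F$ and each $g$-target $b$ of $\mathcal A$.

Every individual of $\mathcal A$ occurs in $\mathcal D$, since an unmarked one is alone in its class.

By (F), the relation $\sim_F$ is generated by pairs of individuals with a common marker. Identifying such pairs one at a time leads from $\mathcal D$ to $\mathcal A/F$ with markers. Each ABox on the way maps to the last one and is therefore consistent.

At each stage, distinct role assertions have distinct images in $\mathcal A/F$, which is $F$-folded. Hence each stage is $F$-folded and each merge is clean. It follows that $\mathcal D\models Q'(\mathbf a)$.

Now delete each $M_g(b)$ from $\mathcal D$, and add $g(c,b)$ with $c$ fresh unless $b$ is already a $g$-target. The result is an $F$-folded $\Sigma$-ABox that has $\mathbf a$ as an answer to $Q$ and maps to $\mathcal A$, fixing $\mathbf a$. It satisfies $\varphi(\mathbf a)$, and so does $\mathcal A$. ∎

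## C Proofs for Section 5

### C.1 Proof of Lemma 12

We build $\mathcal A$ from $\Gamma$, following the order in which nodes are born. We maintain homomorphisms $\lambda:\mathcal A\to\mathcal M$ and $\pi:\mathcal A\to\mathcal B$. Each born $x$ has an *original* $\hat x$ with $\pi(\hat x)=x$ and $\lambda(\hat x)=\tau(x)$, and base nodes are their own originals. The invariants are:

- (i) $\pi(z)=x$ implies $z\sim_{F_1}\hat x$;
- (ii) each role assertion of $\mathcal B$ between born nodes has a $\pi$-preimage.

A fact $\mathsf{copy}(y,t,s)$ arises from one application of (R2) at some born $x$, followed by applications of (R3). This describes a walk from $x$ to $y$ through born nodes along roles in $F_1$, and a walk with the same word from $\tau(x)$ to $t$. To *realize* the fact, attach a fresh path with that word to $\hat x$, and extend $\pi$ and $\lambda$ along the two walks.

Realizing a fact preserves (i), by induction along the path. Let $s(z,z')$ be its next edge, and let $s(z_1,z_2)$ be the earlier edge with the same $\pi$-image provided by (ii). Then $z\sim_{F_1}z_1$, and thus $z'\sim_{F_1}z_2$.

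When a direct node $y$ is born, attach $\hat y$ to the original of its parent. When an indirect node $y$ is born, realize the premise of (R4) and attach $\hat y$ to the end of the new path. Finally, for each $P(x)\in\mathcal B$, add $P(\hat x)$ if $\tau(x)\in P^{\mathcal M}$. Otherwise realize a fact provided by (P3) and assert $P$ at the end of its path.

Originals respect $F_2$ by (P2), since attached paths start with a role outside $F_2$. Every other individual has at most two edges and respects $F_2$ by the definition of $\to_s$. Finally, $\pi$ is surjective on assertions and identifies only $\sim_{F_1}$-equivalent individuals. It thus induces the required isomorphism. ∎

### C.2 Proof of Lemma 13

We first build a possibly infinite plan. To *initialize* a node $x$, consider each $s\in F_1\cap F_2$ such that $s(\tau(x),t)\in\mathcal A$ for some $t$ and $x$ has no $s$-neighbor. Add a direct child $y$ with $s(x,y)$ and $\tau(y)=t$, and initialize $y$ in turn. We start by initializing all nodes of $\Gamma$.

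Throughout, (P1) and (P2) hold, all nodes are born, and no $s$-edge with $s\in F_1$ is added at a node that already has one. In particular, $\mathcal B$ is $(F_1\cap F_2)$-folded.

Let $t\in R(x)$ and $s(t,t')\in\mathcal A$. We make two observations.

**(†)** *Let $s\in F_2$. Assume that $\mathsf{copy}(x,t,s^-)$ holds, or that $t=\tau(x)$ and $x$ has an $s$-neighbor other than an indirect child. Then $t'\in R(y)$ for some $s$-neighbor $y$ of $x$.*

Indeed, consider the rule application that produced the copy or the edge, or use $\gamma$ for a base edge. It provides an $s$-neighbor $y$ and some $t_0\in R(y)$ with $s(t,t_0)\in\mathcal A$. Since $\mathcal A$ is $F_2$-folded, $t_0=t'$.

**(‡)** *If $s\in F_1$ and $s(x,y)\in\mathcal B$, then $t'\in R(y)$.*

If $s\notin F_2$, apply (R2) or (R3). Otherwise $y$ is the only $s$-neighbor of $x$. If $t=\tau(x)$, then (†) applies because $x$ was initialized. If $\mathsf{copy}(x,t,s_0)$, then (R3) applies when $s_0\ne s^-$, and (†) applies when $s_0=s^-$.

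A *defect* consists of $t\in R(x)$ and $s(t,t')\in\mathcal A$ such that no $s$-neighbor $y$ of $x$ has $t'\in R(y)$. Repair it by adding and initializing a child $y$ with $s(x,y)$ and $\tau(y)=t'$. The child is direct if $t=\tau(x)$ and indirect otherwise.

By (‡), $x$ had no $s$-neighbor if $s\in F_1$. By (†), (P2) is preserved in the direct case and (R4) applies in the indirect case. Repair all defects in a fair order. In the limit, add $P(x)$ whenever $P(t)\in\mathcal A$ for some $t\in R(x)$.

Induction on (R1)–(R4) shows that $R(x)$ is contained in the $\sim_{F_1}$-class $[\tau(x)]$ and that $x\mapsto[\tau(x)]$ is a homomorphism to $\mathcal A/F_1$.

We claim that $R(x)=[\tau(x)]$. Let $t\approx t'$ if $t$ and $t'$ belong to the same sets $R(x)$. Suppose that $t\approx t'$, $f(t,u),f(t',u')\in\mathcal A$, $f\in F_1$, and $u\in R(y)$. As there are no defects, some $x$ has $f(x,y)\in\mathcal B$ and $t\in R(x)$. Then $t'\in R(x)$, and $u'\in R(y)$ by (‡). So $\approx$ is closed under (F) and contains $\sim_{F_1}$, which proves the claim.

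Consequently, every assertion about $[\tau(x)]$ in $\mathcal A/F_1$ has a preimage about $x$ in $\mathcal B$, and derivations lift from $\mathcal A/F_1$ to $\mathcal B$.

Point 2 needs only finitely many derivations. Keep $\Gamma$, one assertion about each base node, and the assertions used in these derivations. Also keep the nodes and edges used to establish (P3) for all of these. The result is a finite plan, because the rules refer only to nodes that are already born. ∎

### C.3 Upper Bounds of Theorem 8

Two-way alternating parity tree automata are closed under Boolean operations with polynomial blowup. If such an automaton has $n$ states and reads trees of outdegree $d$, it has an equivalent nondeterministic automaton with $2^{\mathrm{poly}(n,d)}$ states. Its emptiness is decidable in time exponential in $\mathrm{poly}(n,d)$ and polynomial in its size [Vardi, 1998]. We use these automata on finite trees.

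*Conditions (a) and (b).* Let $q_2=P_2(x)$. The *type* of an element is the set of concept names of $Q_2$ that it satisfies. Let $\mathcal M$ have as elements the types realized in models of $\mathcal T_2^\circ$, with an $r$-edge between two types if some such model has one. Then $\mathcal M$ is a model of $\mathcal T_2^\circ$ and is computable in exponential time.

By Lemma 3, an $F_2$-folded $\mathcal A$ is consistent with $\mathcal T_2$ and satisfies $\mathcal A\not\models Q_2(a)$ iff some homomorphism $\mathcal A\to\mathcal M$ sends $a$ outside $P_2^{\mathcal M}$.

By Lemmas 12 and 13, a witness therefore exists iff there is a plan $\mathcal B$ over $\mathcal M$ such that

- its base is a single node $\rho$ without edges, and $\tau(\rho)\notin P_2^{\mathcal M}$;
- $\mathcal B$ is $F_1$-folded and consistent with $\mathcal T_1$, and $\mathcal B\models Q_1(\rho)$.

To bound the outdegree, we *prune*. For each fact generated by (R1)–(R4) or derived by $\mathcal T_1^\circ$, fix the last rule application in a derivation of minimum height. It refers to at most one neighbor. Delete, with its subtree, every child to which no fact at its parent refers, retaining at least one assertion about $\rho$. All facts at the remaining nodes survive, and the outdegree is now polynomial in $|\mathcal M|+|Q_1|$.

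An automaton with one state per kind of fact verifies facts by finite runs. It verifies consistency by complementation, and the remaining conditions are local. The number of states is polynomial in $|\mathcal M|+|Q_1|$, so emptiness is in 2ExpTime.

*Condition (c).* By Lemma 3, a witness $\mathcal A,a$ may be assumed $F_1$-folded. Unravel it from $a$ into the tree of non-backtracking walks, with one edge per role assertion. Take a finite part that derives the answer, and prune. The result is an $F_1$-folded tree of outdegree at most $|Q_1|+1$ that is consistent with $\mathcal T_1$ and entails $Q_1$ at the root. Let $L$ be the set of all such trees.

Our tree maps to $\mathcal A/F_2$ and hence to a finite part of its unraveling. Thus a witness exists iff there is a finite $F_2$-folded tree $\mathcal B$ with root $\rho$ such that

- $\mathcal B$ is consistent with $\mathcal T_2$ and $\mathcal B\not\models Q_2(\rho)$;
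- some member of $L$ maps to $\mathcal B$, root to root.

For the "if" direction, that member of $L$ is a witness.

The set $L$ has a nondeterministic automaton of exponential size. Each of its transitions yields a rule for facts of the form "some tree accepted from state $z$ maps to $\mathcal B$ at $x$". Each rule refers to polynomially many neighbors. Pruning therefore bounds the outdegree of $\mathcal B$ exponentially, and a two-way alternating automaton with exponentially many states checks all conditions. ∎

### C.4 Proof of Lemma 14

Adding or deleting a leaf does not change $\sim_F$ on the other nodes. Indeed, after a leaf is added to a folded graph, either the graph is still folded, or identifying the leaf with an existing node restores the old graph.

It follows that deleting a factor $f^-f$ with $f\in F$ from the word on an edge does not change $\sim_F$ on the vertices. Call a word *reduced* if it has no such factor. The reduced words obtainable from a regular language form an effectively regular language, by the theorem of Benois for monadic rewriting systems [Book and Otto, 1993]. We guess which edges carry $\varepsilon$ and contract them. We may now assume that all $L_e$ consist of non-empty reduced words.

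A *diagram* is a multigraph whose edges carry non-empty words. An edge read backwards carries the inverse word. We use two moves:

- subdivide an edge, splitting its word;
- identify two edges that start at the same vertex and carry the same word from $F^+$, together with their endpoints.

These moves identify only $\sim_F$-equivalent points.

**Claim.** A diagram with reduced words, $n$ vertices and cycle rank $r$ can be folded completely by moves that pass only through diagrams with $O(n+r)$ vertices and edges.

Suppose that two edge ends at a vertex start with the same role from $F$. Let $w$ be the longest common prefix in $F^+$ of the words read from these ends. If both ends belong to one loop, the two copies of $w$ do not overlap. An overlap would require, in the middle of the loop, a role equal to its inverse or a factor $f^-f$ with $f\in F$.

Subdivide after $w$ where necessary, and identify the two copies. Words stay reduced, and their total length drops. Repeating this step thus ends in the folded graph.

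Call a vertex *stable* if it has three edge ends no two of which start with the same role from $F$. There are two cases.

- The copies of $w$ have distinct endpoints. Then the cycle rank is unchanged and stable vertices stay stable. A new vertex is stable, because $w$ is maximal and the words were reduced.
- They have the same endpoint. Then the cycle rank drops, and at most one unstable vertex arises.

So there are never more than $n+r$ unstable vertices. Since $\sum_v(\deg v-2)\le2r$, there are at most $2r+2(n+r)$ stable ones. This proves the claim.

Choose a surjective morphism $\mu$ to a finite monoid that recognizes all $L_e$, $F^+$ and $\{\varepsilon\}$, and such that $\mu(w)$ determines $\mu(w^-)$. Replace the words in diagrams by their $\mu$-values. A subdivision now factorizes a value, and two edges may be identified if they carry the same value from $\mu(F^+)$.

There are finitely many such abstract diagrams within the bound of the claim. Keeping track of the input vertices, test whether some diagram with values in the $\mu(L_e)$ leads to one in which all given pairs coincide. By the claim, the test succeeds on positive instances.

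Conversely, suppose it succeeds. Choose words for the last diagram and undo the moves. To undo an identification, give both edges the same word. To undo a subdivision, concatenate. This yields words in the $L_e$ for which all moves are valid. ∎

### C.5 Proof of Theorem 7

*Patterns.* A *pattern* is an ABox $p$, possibly with isolated individuals, together with a tuple $\mathbf c$ such that $p$ and $\mathcal T_1^\circ$ entail $q_1(\mathbf c)$. It uses concept names of $Q_1$ and role names of $\Sigma$, and has at most $|q_1|$ individuals and $|q_1|$ role assertions. The finitely many patterns can be computed.

A match of $q_1$ in a canonical model meets at most $|q_1|$ individuals or anonymous trees below them. Each such tree depends only on the concept names derived at its root. So if $\mathcal A$ is consistent and $\mathcal A\models Q_1(\mathbf a)$, some pattern maps to $\mathcal A/F_1$ extended with its derived assertions, sending $\mathbf c$ to $[\mathbf a]$.

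A *base for $p$* is a base with the following distinguished nodes, not necessarily distinct:

- $x_c$ for each individual $c$ of $p$;
- $b_i$ for each answer position $i$;
- $y_\alpha,z_\alpha$ with an edge $r(y_\alpha,z_\alpha)$ for each role assertion $\alpha=r(c,c')$ of $p$.

Its *required pairs* are $(b_i,x_{c_i})$, $(y_\alpha,x_c)$ and $(z_\alpha,x_{c'})$.

*Countermodels.* Let $\mathcal M$ be a finite model of $\mathcal T_2^\circ$ and $\tau:\Gamma\to\mathcal M$ a homomorphism. Form $\mathcal U$ by attaching to each $x\in\Gamma$ the tree of all walks in $\mathcal M$ from $\tau(x)$, pulling back the concept names, and closing under role inclusions. Then $\mathcal U$ is a model of $\mathcal T_2^\circ$.

**Claim.** There is a computable $\ell$ such that a witness exists iff there are a pattern $p$, a model $\mathcal M$ of $\mathcal T_2^\circ$ with at most $\ell$ elements, and a plan $\mathcal B$ over $\mathcal M$ such that:

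1. its base $\Gamma$ is a base for $p$ and subdivides a multigraph of size at most $\ell$ whose vertices include the distinguished nodes;
2. $\mathcal T_1^\circ$ derives $P(x_c)$ in $\mathcal B$ for each $P(c)\in p$;
3. $\mathcal U\not\models q_2(\mathbf b)$;
4. all required pairs are in $\sim_{F_1}$ in $\Gamma$.

"If". Take $\mathcal A$ from Lemma 12. It is $F_2$-folded and maps to $\mathcal U$, so it is consistent with $\mathcal T_2$ and $\mathcal A\not\models Q_2(\mathbf b)$. By (a), it is consistent with $\mathcal T_1$. Since $\mathcal A/F_1\cong\mathcal B/F_1$, Conditions 2 and 4 make $p$ true in every model of $\mathcal A$ and $\mathcal T_1$. Thus $\mathcal A\models Q_1(\mathbf b)$.

"Only if". Let $\mathcal A,\mathbf a$ be an $F_2$-folded witness, and take a pattern as above. Choose preimages in $\mathcal A$ for its individuals and role assertions, and let $b_i$ correspond to $a_i$. For each required pair, choose a walk in $\mathcal A$ whose word reduces to $\varepsilon$ with respect to $F_1$.

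Let $W$ consist of the distinguished nodes, the edges $r(y_\alpha,z_\alpha)$, and a separate path for each chosen walk. Then $W/F_2$ maps to $\mathcal A$ and satisfies Condition 4. Its cycle rank is $O(|q_1|)$, since folding does not increase cycle rank.

Repeatedly deleting leaves that are not distinguished preserves Condition 4, as noted in C.4. The result $\Gamma$ has $O(|q_1|)$ leaves, components and independent cycles, so it satisfies Condition 1. Lemma 13 provides a plan over $\mathcal A$ with base $\Gamma$ that satisfies Condition 2.

Take a homomorphism $h$ from $\mathcal A$ to a model $\mathcal I$ of $\mathcal T_2$ with $\mathcal I\not\models q_2(h(\mathbf a))$. Let $k=|q_2|$, and let $\mathcal M$ be the quotient of $\mathcal I$ by $k$-step bisimilarity over the symbols of $Q_2$, including inverse roles. It is a model of $\mathcal T_2^\circ$ of computably bounded size, and the plan becomes a plan over $\mathcal M$.

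For $d\in\Delta^{\mathcal I}$, the tree of walks of length at most $k$ from the class of $d$ maps to $\mathcal I$, with the root sent to $d$. To see this, inductively send a walk of length $j$ to an element that is $(k-j)$-step bisimilar to the members of its last class.

Consider a match in $\mathcal U$ of a connected component of $q_2$. Either it stays within distance $k$ of $\Gamma$, or it has no answer variable and stays within depth $k$ below a tree node. In both cases it transfers to $\mathcal I$. This gives Condition 3 and proves the claim.

*The algorithm.* Enumerate $p$, $\mathcal M$, and the multigraph with its distinguished vertices. Encode a plan as a finite tree whose root has one subtree for each vertex and each edge of the multigraph. In the subtree for an edge, a marked branch spells the word of that edge.

Being a plan and Conditions 1 and 2 are definable in monadic second-order logic on this encoding, since all facts are given by monadic least fixed points. So is Condition 3: a match involves at most $|q_2|$ base nodes or their trees, and those trees are determined by $\tau$ and $\mathcal M$.

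The encodings are thus recognized by a computable tree automaton [Thatcher and Wright, 1968]. Once its states at the children of the root are fixed, the words on the marked branches range independently over computable regular languages. For each accepting choice of these states, Lemma 14 decides whether Condition 4 can be met. ∎

## D Proofs for Section 6

### D.1 Proof of Lemma 15

"If". Let $u=w_0\Rightarrow\dots\Rightarrow w_n=v$, where $w_i=\alpha_{j_i}w_i'$ and $w_{i+1}=w_i'\beta_{j_i}$. Put $p_i=i\bmod2$. The ABox $\mathcal A$ consists of

- disjoint paths $L_i$ spelling $w_i\#_{p_i}$ for $i\le n$, and $L_i'$ spelling $w_i'\#_{p_i}$ for $i<n$;
- for $i\le n$, an individual with $f$-edges to the last nodes of $L_i$ and, if $i<n$, of $L_i'$;
- for $i<n$, an individual labeled $R_{j_i,p_i}$ with $g$-edges to the first nodes of $L_i'$ and $L_{i+1}$.

In $\mathcal A/F_1$, each $L_i'$ is identified with a suffix of $L_i$, and nothing else is identified. The CIs (1) hold, and (2) derives $\mathit{Goal}$ at the first node of $L_0$.

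In $\mathcal A/F_2$, the $\Delta$-part of $L_i'$ is identified with a prefix of $L_{i+1}$, and its $\#_{p_i}$-edge remains as a side branch. With the least interpretation of $N_p$ and $S_{j,p}$, this is a model of $\mathcal T_2$ in which $\mathit{Goal}$ is empty. So we have a witness.

"Only if". Take a witness $\mathcal A,a$. By Lemma 3, we may assume that $\mathcal A$ is $G$-folded. Let $\mathcal B=\mathcal A/F_1$. By (1), each node of $\mathcal B$ has at most one incoming and one outgoing $\Delta'$-edge, and $f$-targets have no outgoing one. So a node satisfies $\exists w.E_p$ for at most one pair $w,p$. We call $w$ its *word*.

**Claim.** If $[x]$ satisfies $\exists w.E_p$ in $\mathcal B$, then $\mathcal A$ has a path from $x$ that spells $w\#_p$.

Let $S$ be the set of individuals connected to an $f$-target by a $G$-path in $\mathcal A$. As $\mathcal A$ is $G$-folded, the relation "$y=z$ or $y,z\in S$" is closed under (F) for $F_1$. Hence $S$ is a union of $\sim_{F_1}$-classes. It is also closed under $G$-edges, so following the path in $\mathcal B$ backwards gives $x\in S$.

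Take a shortest $G$-path in $\mathcal A$ from $x$ to an $f$-target. Its word has no factor $ss^-$, because $\mathcal A$ is $G$-folded. By the degree bounds in $\mathcal B$, its edges all point in the same direction. They point forward, since $f$-targets have no outgoing edge. The word must then be $w\#_p$, which proves the claim.

We show by induction on derivations that a node of $\mathcal B$ with $K_p$ satisfies $\exists w.E_p$ for some $w\Rightarrow^*v$. This is clear for the CI $\exists v.E_p\sqsubseteq K_p$.

Otherwise, the node has an $\alpha_j$-path to a node $y$ that satisfies some $\exists w_1.E_p$. Moreover, $\mathcal B$ contains $g(c,y)$, $R_{j,p}(c)$ and $g(c,z)$, where by induction $z$ satisfies $\exists w_2.E_{1-p}$ and $w_2\Rightarrow^*v$.

By the last CI in (1), the class $c$ is a singleton. So in $\mathcal A$, a single individual labeled $R_{j,p}$ has $g$-edges to a member of $y$ and to a member of $z$. In a model of $\mathcal A$ and $\mathcal T_2$, these members denote the same element $d$.

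By the claim, $d$ has paths spelling $w_1\#_p$ and $w_2\#_{1-p}$. By (4), it also has one spelling $w_1\beta_j\#_{1-p}$. By (3) and functionality, $w_2=w_1\beta_j$. Hence $\alpha_jw_1\Rightarrow w_2\Rightarrow^*v$.

Since $[a]$ satisfies $K_0$ and has word $u$, we obtain $u\Rightarrow^*v$. ∎

### D.2 Proof of Lemma 16

We use concept names $X_i,\bar X_i$ for $i<n$ as counter bits, and $Y_\sigma$ for $\sigma\in\Delta\cup\{\square\}$. An individual *holds* $(k,\sigma)$ if it satisfies $Y_\sigma$ and the bits of $k$. Let $\mathit{Zero}$ and $\mathit{Max}$ be the conjunctions describing $0$ and $N-1$, and let $B_i=X_0\sqcap\dots\sqcap X_{i-1}\sqcap\bar X_i$.

For a set $S$ of roles and a concept $W$, the TBox $\mathsf{Cnt}(S,W)$ contains
$$\exists s.(W\sqcap B_i)\sqsubseteq\bar X_0\sqcap\dots\sqcap\bar X_{i-1}\sqcap X_i,\qquad\exists s.(W\sqcap B_i\sqcap V)\sqsubseteq V$$
for all $s\in S$, all $i<n$, and all $V$ among the $Y_\sigma$ and the $X_j,\bar X_j$ with $j>i$. So an individual holds $(k+1,\sigma)$ if it has an $S$-neighbor that satisfies $W$ and holds $(k,\sigma)$ with $k<N-1$.

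Let $\mathsf{Tree}(C)$ consist of $\exists\sigma^-.\top\sqcap\exists\sigma'^-.\top\sqsubseteq C$ for distinct $\sigma,\sigma'\in\Delta$, and of $\mathit{Root}\sqcap\exists\sigma^-.\top\sqsubseteq C$ for $\sigma\in\Delta$.

**Point 1.** Let $\Sigma$ consist of $\Delta$, $f$, and the $D_\sigma$. Put $F_2=\Delta\cup\Delta^-$ and $F_1=F_2\cup\{f\}$. Apart from functionality assertions, $\mathcal T_1$ is $\mathcal T_{\mathrm{run}}$, and $\mathcal T_2$ consists of $\mathsf{Tree}(\mathit{Goal})$, $\mathsf{Cnt}(\Delta,\top)$, and
$$\begin{aligned}D_\sigma&\sqsubseteq\mathit{Zero}\sqcap Y_\sigma,\\ \mathit{Max}\sqcap Y_\sigma\sqcap\exists\sigma'^-.\top&\sqsubseteq\mathit{Goal}&&\text{for }\sigma'\in\Delta\setminus\{\sigma\},\\ \mathit{Root}\sqcap Y_\sigma&\sqsubseteq\mathit{Goal}&&\text{for }\sigma\ne\square,\\ \exists s.\mathit{Goal}&\sqsubseteq\mathit{Goal}&&\text{for every }\Sigma\text{-role }s.\end{aligned}$$
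On a path that spells $fw$ and has $D_\sigma$ at its end, $\mathcal T_2$ derives $\mathit{Goal}$ iff $\sigma\ne\mathsf{rd}(w)$.

Suppose that the machine accepts. For each word $w$ in a finite accepting computation tree, take such a path with $\sigma=\mathsf{rd}(w)$. Let these paths share only their first node. The resulting ABox is $F_2$-folded, and $\mathcal T_2$ derives $\mathit{Goal}$ nowhere. Folding by $F_1$ yields the prefix tree of the words with the correct labels, so $\mathcal T_1$ derives $\mathit{Goal}$ at its root.

Conversely, take a witness, which we may assume to be connected and $F_2$-folded. Then $\mathcal T_2$ derives $\mathit{Goal}$ nowhere. Each $\Delta$-component that contains an $f$-target is thus a tree directed away from a unique $f$-target. Its individuals have *addresses* in $\Delta^*$, and $D_\sigma$ occurs at address $w$ only if $\sigma=\mathsf{rd}(w)$.

The relation "equal, or having the same address" is closed under (F) for $F_1$. Addresses therefore pass to $\mathcal A/F_1$, where a $\sigma$-edge leads from address $w$ to address $w\sigma$. By induction, $K_z$ is derived at address $w$ only if $(z,w)$ is accepting. Hence the machine accepts.

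**Point 2.** Let $\Sigma=\Delta\cup\{f,\mathit{Side},\mathit{Start},\mathit{Start}_\square\}$. The TBox $\mathcal T_2$ consists of $\mathsf{Tree}(\bot)$ and functionality of $\Delta^-$. The TBox $\mathcal T_1$ consists of $\mathcal T_{\mathrm{run}}$, $\mathsf{Cnt}(\Delta^-,\mathit{Side})$, disjointness of $X_i$ and $\bar X_i$, pairwise disjointness of the $Y_\sigma$, and, for $\sigma\in\Delta$,
$$\begin{gathered}\exists\sigma^-.\mathit{Start}\sqsubseteq\mathit{Zero}\sqcap Y_\sigma,\qquad\mathit{Max}\sqcap Y_\sigma\sqsubseteq D_\sigma,\\ \mathit{Root}\sqcap\mathit{Start}_\square\sqsubseteq\mathit{Zero}\sqcap Y_\square,\qquad Y_\square\sqsubseteq D_\square .\end{gathered}$$

Suppose that the machine accepts. Take the prefix tree of the words in an accepting computation tree. Give its root an $f$-predecessor and the label $\mathit{Start}_\square$. For each other node $w$, add a fresh path that ends in $w$ and spells the last $\min(|w|,N)$ letters of $w$, and label its fresh nodes $\mathit{Side}$. If $|w|\ge N$, label the first node of the path $\mathit{Start}$. Otherwise label it $\mathit{Start}_\square$ and give it an $f$-predecessor.

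Each individual holds at most one pair, so the ABox is consistent with $\mathcal T_1$. Each node $w$ obtains $D_{\mathsf{rd}(w)}$, so the root obtains $\mathit{Goal}$. The role assertions map homomorphically to the prefix tree with its $f$-edge. This gives a model of $\mathcal T_2$ in which $\mathit{Goal}$ is empty.

Conversely, take a witness $\mathcal A,a$. By disjointness, no individual holds two different pairs. By induction on derivations, every counter concept derived at an individual belongs to a pair that it holds and that was passed along a single path from a starting point. Therefore:

- $D_\sigma(x)$ with $\sigma\in\Delta$ implies that some $\Delta$-path of length $N$ with first letter $\sigma$ ends in $x$;
- $D_\square(x)$ implies that some $\Delta$-path of length less than $N$ leads from an $f$-target to $x$.

Let $x$ be reachable from the $f$-target $a$ by the word $w$. In a model of $\mathcal A$ and $\mathcal T_2$, the image of $x$ has a unique maximal backward $\Delta$-path. This path spells $w$ and contains no $f$-target except its first node. Hence $D_\sigma(x)$ implies $\sigma=\mathsf{rd}(w)$. By induction, $K_z(x)$ implies that $(z,w)$ is accepting. Since $K_{z_0}(a)$ is derived, the machine accepts. ∎
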